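\documentclass[10pt, conference]{IEEEtran}
\usepackage{amsfonts,amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bo}{\mathbf{o}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bO}{\mathbf{O}}

\begin{document}

\title{Secrecy in Cascade Networks by a Union Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cuff gave inner and outer bounds on the expected payoff that a three-node cascade with a secret key can guarantee against an adversary who sees the messages and strictly causal side information. We give a short, self-contained proof of both bounds for finite alphabets. For the inner bound, the likelihood encoder and the superposition soft covering lemmas are replaced by a deterministic joint typicality encoder and a union bound over messages. The original outer bound also asserts, without proof, that the auxiliary alphabets can be bounded. We omit this assertion, and show by example that no bound in terms of the given alphabet sizes preserves the outer region.
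\end{abstract}

\section{Introduction}

This note gives a simpler proof of the main result of Cuff \cite{cuff-cascade}, which carries the secrecy theory of Schieler and Cuff \cite{schieler-cuff} from a single link to a cascade. Three nodes share a key and coordinate their actions with a source through public messages. An adversary, who also watches their past behavior, tries to lower their payoff.

The difficulty lies in the inner bound. The argument sketched in \cite{cuff-cascade} follows \cite{schieler-cuff} and \cite{satpathy-cuff}. It splits the message into four parts and uses the likelihood encoder \cite{cuff-song}. Repeated use of superposition soft covering \cite{cuff-synthesis} shows that the system is close in total variation to an idealized one. A further soft covering argument shows that the adversary's posterior is nearly memoryless.

We need neither approximation. We record the source and the actions at a small random fraction of the times, so that the adversary's success can be scored from a transcript. If the transcript were memoryless, success would be exponentially unlikely. It is therefore enough to bound the probability of a message and a transcript \emph{from above, up to a subexponential factor}. Such a crude bound follows from joint typicality and Markov's inequality. The only other probabilistic tools are the inequalities of Chebyshev and Azuma.

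The codebook is that of \cite{cuff-cascade} with its four message indices merged into two, as in the fully secret setting of \cite{satpathy-cuff}. The covering step is the usual one for cascades \cite{cuff-permuter-cover}. Spare key rate is already used in \cite{schieler-cuff}, within a soft covering lemma, to protect a small fraction of the symbols. Revealing symbols through an erasure channel is a known device in inference \cite{montanari}. Separating the true codeword from the others and averaging over the latter is familiar from channel resolvability \cite{hayashi}. For another way to control beliefs under a typicality code, by relative entropy and in a different model, see \cite{letreust-bloch}. Our contribution is the reduction of the payoff guarantee to a one-sided bound.

\section{Problem Statement}

\subsection{Communication}

All alphabets are finite, logarithms are binary, and $[a]=\{1,\dots,\lfloor a\rfloor\}$. Node 1 observes $X^n$, i.i.d.\ with law $P_X$. All three nodes know a key $K$, uniform on $[2^{nR_0}]$ and independent of $X^n$. Node 1 sends $M_1\in[2^{nR_1}]$ to node 2, which sends $M_2\in[2^{nR_2}]$ to node 3. Nodes 2 and 3 produce actions $Y_{(2)}^n$ and $Y_{(3)}^n$. Local randomization is allowed, so a system is valid when
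\begin{gather}
X^n - (M_1,K) - (M_2,Y_{(2)}^n), \label{eq:valid1}\\
(X^n,M_1,Y_{(2)}^n) - (M_2,K) - Y_{(3)}^n. \label{eq:valid2}
\end{gather}
We abbreviate $S=(X,Y_{(2)},Y_{(3)})$.

\subsection{Adversary's Side Information}

The side information $W=(W_{(1)},W_{(2)},W_{(3)})$ is the output of a memoryless channel
\begin{equation}
P_{W|S}=P_{W_{(1)}|X}\,P_{W_{(2)}|Y_{(2)}}\,P_{W_{(3)}|Y_{(3)}}. \label{eq:side}
\end{equation}
At time $t$ the adversary plays $Z_t=z_t(M_1,M_2,W^{t-1})$.

\subsection{Performance}

For a real payoff function $\pi(s,z)$, the system guarantees
\[
\bar\pi=\min_{z_1(\cdot),\dots,z_n(\cdot)}\ \E\,\frac1n\sum_{t=1}^n\pi(S_t,Z_t).
\]
By linearity, the adversary gains nothing by randomizing.

\subsection{Achievability}

The set ${\cal C}$ consists of the tuples $(R_0,R_1,R_2,\Pi)$ for which some valid system, of some block-length, has $\bar\pi\ge\Pi$.

\section{Main Result}

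Call a joint law of $(S,W,U,V_{(1)},V_{(2)})$ on finite alphabets \emph{admissible} if $X\sim P_X$, the law of $W$ given all the other variables is \eqref{eq:side}, both $U$ and $V_{(2)}$ are functions of $V_{(1)}$, and
\begin{equation}
\begin{gathered}
X-V_{(1)}-Y_{(2)},\\
(X,V_{(1)},Y_{(2)})-V_{(2)}-Y_{(3)}.
\end{gathered}\label{eq:chains}
\end{equation}
Both bounds are expressed by the inequalities
\begin{equation}
\begin{aligned}
R_0&\ge I(W;V_{(1)}|U),\\
R_1&\ge I(X;V_{(1)}),\\
R_2&\ge I(X;V_{(2)}),\\
\Pi&\le\min_{z(\cdot)}\E\,\pi(S,z(U)).
\end{aligned}\label{eq:region}
\end{equation}

\subsection{Outer bound}

\begin{theorem}[Cuff]\label{thm:outer}
Every tuple in ${\cal C}$ satisfies \eqref{eq:region} for some admissible law.
\end{theorem}

The statement in \cite{cuff-cascade} adds that the auxiliary variables admit cardinality bounds, but gives neither bounds nor a proof. We do not prove that sentence. Its customary meaning is that the region is unchanged by some restriction depending only on the given alphabet sizes, and Section~\ref{sec:example} shows that this is false.

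\subsection{Inner bound}

\begin{theorem}[Cuff]\label{thm:inner}
Take an admissible law and a variable $U_{(2)}$ with $H(U_{(2)}|U)=H(U_{(2)}|V_{(2)})=0$ and
\begin{equation}
U-U_{(2)}-V_{(2)}. \label{eq:extra}
\end{equation}
Every tuple that satisfies \eqref{eq:region}, with strict inequality for $R_0$ and $\Pi$, belongs to ${\cal C}$.
\end{theorem}

Here $U$ is the variable $U_{(1)}$ of \cite{cuff-cascade}. As there, equality is allowed for $R_1$ and $R_2$, and no closure of ${\cal C}$ is taken.

\subsection{Interpretation}

Think of the codebook as an array with one row for each key and one column for each message. The chain \eqref{eq:extra} makes each row an ordinary two-layer source code. It also makes each column a list of independent refinements of one public $U$ sequence. The encoder needs only the first property, and secrecy comes from the second.

In our system $M_1$ is a function of $(X^n,K)$ and $M_2$ is a function of $M_1$. Only the actions are randomized. Schieler and Cuff \cite[Sec.~II]{schieler-cuff} suggest, without proof, that a deterministic encoder suffices on a single link. Taking $Y_{(3)}$, $V_{(2)}$ and $U_{(2)}$ constant confirms this for the expected payoff.

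\section{Proofs}

\subsection{Outer bound}

This is the argument of \cite{cuff-cascade}, with the two links treated together. Let $T$ be uniform on $[n]$ and independent of the system. Put $S=S_T$, $W=W_T$, and
\begin{gather*}
U=(M_1,M_2,W^{T-1},T),\qquad V_{(1)}=(U,K),\\
V_{(2)}=(M_2,K,W_{(3)}^{T-1},T).
\end{gather*}
By \eqref{eq:valid1}--\eqref{eq:side}, the pairs $(X^n,W_{(1)}^n)$, $(Y_{(2)}^n,W_{(2)}^n)$ and $(Y_{(3)}^n,W_{(3)}^n)$ are independent given $(M_1,M_2,K)$, and the law of the third depends only on $(M_2,K)$. Now condition each pair on its own past side information. We find that $X$, $Y_{(2)}$ and $Y_{(3)}$ are independent given $V_{(1)}$, with the law of $Y_{(3)}$ depending only on $V_{(2)}$. This gives \eqref{eq:chains}. The other conditions for admissibility are immediate.

The chain rule gives
\[
nR_0\ge I(W^n;K|M_1,M_2)=nI(W;V_{(1)}|U).
\]
Let $F_1=(M_1,M_2,K,W_{(2)}^n,W_{(3)}^n)$ and $F_2=(M_2,K,W_{(3)}^n)$. The pairs $\tilde X_t=(X_t,W_{(1),t})$ are i.i.d.\ and independent of $K$, and $\tilde X^n-(M_r,K)-F_r$ for $r=1,2$. Hence
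\begin{align*}
nR_r&\ge I(\tilde X^n;M_r|K)=I(\tilde X^n;F_r)\\
&=nI(\tilde X_T;F_r,\tilde X^{T-1},T)\ge nI(X;V_{(r)}).
\end{align*}
Finally, a strategy of the adversary is exactly a function of $U$, so $\bar\pi=\min_{z(\cdot)}\E\,\pi(S,z(U))$. \hfill$\blacksquare$

\subsection{Inner bound}

Write $V=V_{(1)}$ and rescale so that $0\le\pi\le1$. Put
\[
\phi(u)=\min_z\E[\pi(S,z)|U=u].
\]
The hypothesis is $\Pi<\E\,\phi(U)$, so it suffices to construct systems with $\bar\pi\ge\E\,\phi(U)-o(1)$ as $n\to\infty$.

We code only the first $\ell=n-\lceil n^{3/4}\rceil$ letters and play fixed actions afterwards. Bold symbols are sequences of length $\ell$. The letter $P$ denotes the given single-letter law and its i.i.d.\ extension, while $\Pr$ refers to the system.

Call $(\bx,\bv)$ \emph{typical} if $P(\bx,\bv)>0$ and each entry of its empirical distribution is within $\ell^{-1/3}$ of $P_{X,V}$. By Chebyshev's inequality, the atypical pairs have $P$-probability at most $\ell^{-1/3}$. For a fixed real function $f$ on the support of $P_{X,V}$, all typical pairs satisfy
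\begin{equation}
\sum_{t\le\ell} f(x_t,v_t)=\ell\,\E f(X,V)+O(n^{2/3}). \label{eq:typ}
\end{equation}

\subsubsection{The code}

Let $I_a=I(X;V_{(2)})$ and $I_b=I(X;V|V_{(2)})$, so that $I_a+I_b=I(X;V)$. Put
\[
N_a=\lfloor2^{nI_a}\rfloor,\quad N_b=\lfloor2^{nI_b}\rfloor,\quad N_0=\lfloor2^{nR_0}\rfloor.
\]
For messages $m=(i,j)\in[N_a]\times[N_b]$ and keys $k\in[N_0]$, draw the following sequences, each with fresh randomness:
\begin{align*}
\bu_{(2)}(i)&\sim P(\bu_{(2)}),\\
\bu(m)&\sim P(\bu\,|\,\bu_{(2)}(i)),\\
\bv_{(2)}(i,k)&\sim P(\bv_{(2)}\,|\,\bu_{(2)}(i)),\\
\bv(m,k)&\sim P(\bv\,|\,\bu(m),\bv_{(2)}(i,k)).
\end{align*}
By the assumptions on $U_{(2)}$, these four sequences have joint law $P$, so the last determines the other three. Call $\bv(\cdot,k)$ \emph{row $k$}. The same assumptions give $P_{U|U_{(2)}}=P_{U|V_{(2)}}$ and $P_{V_{(2)}|U_{(2)}}=P_{V_{(2)}|U}$. These two identities yield, respectively:
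\begin{itemize}
\item[(a)] For fixed $k$, the $\bv_{(2)}(i,k)$ are i.i.d.\ with law $P(\bv_{(2)})$. Given them, the $\bv(m,k)$ are independent with laws $P(\bv|\bv_{(2)}(i,k))$.
\item[(b)] Given row $k$, each $\bv(m,k')$ with $k'\ne k$ has law $P(\bv|\bu(m))$.
\end{itemize}

Node 1 sends the first $M=(i,j)$ for which $(\bX,\bv(M,K))$ is typical. If there is none, it \emph{fails} and sends $(1,1)$. Node 2 forwards $i$ and draws its actions by passing $\bv(M,K)$ through the memoryless channel $P_{Y_{(2)}|V}$. Node 3 passes $\bv_{(2)}(i,K)$ through $P_{Y_{(3)}|V_{(2)}}$. This system is valid at rates $(R_0,R_1,R_2)$.

\subsubsection{The encoder rarely fails}

This is ordinary covering, applied twice. Let $\epsilon=\ell^{-1/9}$. Call $(\bx,\bv_{(2)})$ \emph{good} if, given it, $(\bx,\mathbf V)$ is typical with $P$-probability at least $1-\epsilon$. Call $\bx$ \emph{good} if, given it, $(\bx,\mathbf V_{(2)})$ is good with $P$-probability at least $1-\epsilon$. Two uses of Markov's inequality show that $\bX$ is good with probability at least $1-\epsilon$.

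Let $\gamma_a$ and $\gamma_b$ be the maxima, over typical pairs, of
\[
\frac{P(\bv_{(2)}|\bx)}{P(\bv_{(2)})}\quad\text{and}\quad\frac{P(\bv|\bx,\bv_{(2)})}{P(\bv|\bv_{(2)})}.
\]
Fix the key and a good $\bx$. By (a), each $i$ independently gives a good pair with probability at least $(1-\epsilon)/\gamma_a$. For the first such $i$, each $j$ independently gives a typical pair with probability at least $(1-\epsilon)/\gamma_b$. Thus
\[
\Pr(\text{failure})\le\epsilon+\sum_{c\in\{a,b\}}\Big(1-\frac{1-\epsilon}{\gamma_c}\Big)^{N_c}.
\]
By \eqref{eq:typ}, $\log\gamma_c=\ell I_c+O(n^{2/3})$. If $I_c>0$, then $N_c/\gamma_c\to\infty$ because $n-\ell\ge n^{3/4}$. If $I_c=0$, then $N_c=\gamma_c=1$ and the term equals $\epsilon$. So $\Pr(\text{failure})\to0$.

\subsubsection{The transcript}

Extend $P$ by an independent bit $B$ with mean $\theta$. Let $O=(W,S)$ if $B=1$, and $O=(W,*)$ if $B=0$. Fix $\theta>0$ so small that
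\begin{equation}
I(O;V|U)=I(W;V|U)+\theta I(S;V|U,W)<R_0. \label{eq:theta}
\end{equation}
Define the \emph{transcript} $\bO$ of the system in the same way, using fresh i.i.d.\ bits $B_t$. It serves only the analysis. By \eqref{eq:chains}, given a codebook, key and source for which the encoder succeeds, $\bO$ has law $P(\bo|\bX,\bv(M,K))$.

Let $G$ be the event that the encoder succeeds and that $(m,\bo)=(M,\bO)$ satisfies
\begin{equation}
\frac1{N_0}\sum_kP(\bo|\bv(m,k))\le n\,P(\bo|\bu(m)). \label{eq:onesided}
\end{equation}
We claim that $\Pr(G)\to1$. Suppose that the encoder succeeds, and put $\Lambda_k=P(\bO|\bv(M,k))/P(\bO|\bu(M))$.

Consider first the true key. Given the codebook, key and source, $\log\Lambda_K$ is a sum of $\ell$ independent, uniformly bounded terms. Its mean is $\ell I(O;V|U)+O(n^{2/3})$ by \eqref{eq:typ}. By \eqref{eq:theta} and Chebyshev's inequality, $\Lambda_K\le N_0$ with probability $1-o(1)$.

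For the other keys, condition on $K$, row $K$, $\bX$ and $\bO$. This fixes $M$. The nodes read no other row, so (b) still applies. Since $\sum_{\bv}P(\bv|\bu)P(\bo|\bv)=P(\bo|\bu)$, each $\Lambda_k$ with $k\ne K$ has conditional mean one. By Markov's inequality, their sum exceeds $(n-1)N_0$ with probability at most $1/(n-1)$. Adding the two bounds proves the claim.

From now on, fix a codebook for each $n$ so that $\Pr(G)\to1$.

\subsubsection{The union bound}

By \eqref{eq:typ}, typical pairs satisfy $P(\bx)\le\beta P(\bx|\bv)$ with $\beta=2^{-nI(X;V)+o(n)}$. So for every $(m,\bo)$ that satisfies \eqref{eq:onesided},
\begin{align}
&\Pr(G,\,M=m,\,\bO=\bo)\notag\\
&\quad\le\frac1{N_0}\sum_k\sum_{\bx}\beta P(\bx|\bv(m,k))\,P(\bo|\bx,\bv(m,k))\notag\\
&\quad=\frac\beta{N_0}\sum_kP(\bo|\bv(m,k))\ \le\ n\beta\,P(\bo|\bu(m)). \label{eq:dom}
\end{align}
For all other $(m,\bo)$ the probability on the left is zero.

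Take an optimal strategy of the adversary, and score it by
\[
D_t=B_t\big[\pi(S_t,Z_t)-\phi(u_t(M))\big],\qquad t\le\ell.
\]
Then $|D_t|\le1$. Moreover, $D_t$ is a function of $(M,O^t)$, because $O_t$ contains $S_t$ whenever $B_t=1$.

Fix $\eta>0$ and $m$, and suppose for a moment that $\bO$ had the product law $P(\bo|\bu(m))$. The past $O^{t-1}$ determines $Z_t$ and is independent of $O_t$, so $\E[D_t|O^{t-1}]\ge0$ by the definition of $\phi$. Azuma's inequality\footnote{If $|D_t|\le1$ and each $D_t$ has nonnegative mean given the past, then $\sum_{t\le\ell}D_t\le-\eta\ell$ has probability at most $e^{-\eta^2\ell/2}$ \cite{azuma}. Indeed, $e^{-\eta d}\le\cosh\eta-d\sinh\eta$ on $[-1,1]$ gives $\E\,e^{-\eta\sum D_t}\le e^{\eta^2\ell/2}$, and Markov's inequality applies.} then bounds the probability of $\sum_tD_t\le-\eta\ell$ by $e^{-\eta^2\ell/2}$.

Return to the system, and sum \eqref{eq:dom} over these transcripts and over the at most $2^{nI(X;V)}$ messages:
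\[
\Pr\Big(\sum_{t\le\ell}D_t\le-\eta\ell\Big)\le\Pr(G^c)+2^{o(n)}e^{-\eta^2\ell/2}\to0.
\]
Since $\eta$ is arbitrary and $|D_t|\le1$, we get $\E\sum_tD_t\ge-o(n)$. In the system $B_t$ is independent of $(M,S_t,Z_t)$, so division by $\theta$ gives
\begin{align*}
\E\sum_{t\le\ell}\pi(S_t,Z_t)&\ge\E\sum_{t\le\ell}\phi(u_t(M))-o(n)\\
&=n\,\E\,\phi(U)-o(n).
\end{align*}
The equality uses \eqref{eq:typ} and $\Pr(G)\to1$. The last $n-\ell$ payoffs are nonnegative, so $\bar\pi\ge\E\,\phi(U)-o(1)$. \hfill$\blacksquare$

\smallskip
\emph{Remark.} The proof allows any action set for the adversary, with infima for minima, if $\pi$ is bounded. It thereby covers the log-loss used for equivocation in \cite{cuff-cascade}. If $\pi\ge0$ and $\phi$ is finite, replace $\pi$ by $\min\{\pi,c\}$, where $cP(s|u)\ge\phi(u)$ whenever $P(s,u)>0$. This leaves $\phi$ unchanged and cannot raise $\bar\pi$.

\section{Example}
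\label{sec:example}

This example concerns only the cardinality assertion and is not used above. For each $N\ge2$ we give a problem, on alphabets independent of $N$, with a tuple in the outer region that requires $V_{(2)}$ to take at least $N$ values.

Let $X=(A,L)$, where $A$ and $L$ are independent bits with means $1/2$ and $1/N$. Let $Y_{(2)}$ be a bit, let $Y_{(3)}=(L',Y)$ be a pair of bits, and let $W=S$. The adversary has six actions, with payoffs $\pm f_1,\pm f_2,\pm f_3$, where
\begin{gather*}
f_1=\mathbf 1\{(Y_{(2)},L')\ne(A,L)\},\qquad f_2=2A-1,\\
f_3=2(2A-1)Y+2AL-1/N.
\end{gather*}
Thus \eqref{eq:region} permits $\Pi=0$ exactly when $\E[f_r|U]=0$ for $r=1,2,3$. Consider the tuple
\[
(R_0,R_1,R_2,\Pi)=(1,H(X),H(L),0).
\]

\subsection{Justification}

Take $U$ uniform on $\{0,\dots,N-1\}$ and independent of $A$. Put $V_{(1)}=(U,A)$, $V_{(2)}=(U+A)\bmod N$, $Y_{(2)}=A$, and $L=L'=\mathbf 1\{V_{(2)}=0\}$. Given these, let $Y$ have mean $V_{(2)}/N$. This law is admissible and satisfies \eqref{eq:region} with equality, so the tuple lies in the outer region.

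Now take any admissible law for which the tuple satisfies \eqref{eq:region}. The condition on $f_1$, with \eqref{eq:chains}, makes $A$ a function of $V_{(1)}$ and $L$ a function of $V_{(2)}$. The condition on $f_2$ makes $A$ independent of $U$. The bounds on $R_2$ and $R_0$ become
\begin{align*}
H(L)&\ge H(L)+I(A;V_{(2)}),\\
1&\ge1+I(L,Y;V_{(1)}|U,A).
\end{align*}
Hence $A$ is also independent of $V_{(2)}$, and both $L$ and $\rho=\E[Y|V_{(1)}]=\E[Y|V_{(2)}]$ are functions of $(U,A)$. The condition on $f_3$ reads
\[
\rho(U,1)=\rho(U,0)+1/N-L(U,1).
\]
Because $A$ is independent of $U$, and also of $V_{(2)}$, both $\rho(U,0)$ and $\rho(U,1)$ have the law of $\rho$. Modulo one, this law is therefore invariant under a shift by $1/N$. So $\rho$, and with it $V_{(2)}$, takes at least $N$ values.

Any cardinality restriction in terms of the alphabet sizes thus shrinks the outer region for large $N$. We make no claim about whether such a smaller region still contains ${\cal C}$.

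\end{document}
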